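# Support Vector Machines, Silent Monitors, and the Optimal Rate of Data Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $d$ coordinates of an observation are measured by $d$ different devices, a coordinator running a support vector machine (SVM) pays in communication for every classification. We determine how much it must pay, over all protocols and for the worst data distribution. For the Gaussian kernel, a classifier of norm $R$ and a permissible loss $\delta$ in classification error, we find the optimal number of bits per observation up to a universal constant whenever $d\ge R^2\log(1/\delta)$, and up to a logarithm otherwise. The cost grows first like $d$, then roughly like $\sqrt d$, and finally like $\log d$. In particular, it is always enough that $O(R^2/\delta)$ constant-length reports be sent on average, however many devices there are. The same holds for every mixture of normalized nonnegative product kernels. These savings require the devices to hear one another: otherwise $\Omega(d)$ bits are necessary.

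**Keywords:** Support vector machines, product kernels, data reduction, decentralized detection, communication complexity.

## 1 Introduction

Kernel classifiers are often applied to data that no single machine holds. In a monitored network, each coordinate of the covariate $X$ is read by its own device, and a coordinator has to label the resulting stream of observations. Training may be done once, but the readings must be communicated for as long as the system runs.

Nguyen, Huang and Joseph [1] asked how much data reduction such a system can afford for a given loss in accuracy. They measured accuracy by a *classification error coefficient*, essentially half the hinge risk of the SVM, and derived an approximate bound on its change under binning and suppression of the readings. Their analysis concerns particular reduction schemes. It leaves open what the best scheme can achieve.

Several lines of work bear on this question. Decentralized detection studies the design of local quantizers [2], including quantizers learned from data [3,4]. Censoring lets uninformative sensors stay silent when readings are conditionally independent [5], and protocols for linear threshold rules are analyzed in [6]. Random features [7] and tensor sketches [8] compress kernel classifiers, but they need a contribution from every device. Closest to our upper bounds is the $\ell_2$-sampling of Clarkson, Hazan and Woodruff [9], which estimates a linear function, or a single kernel value, from a few coordinates. Applied term by term to $\sum_i\alpha_iK(x_i,x)$, such sampling has a cost governed by $(\sum_i|\alpha_i|)^2$, which can be of order $R^4$ for a classifier of norm $R$. We know of no matching upper and lower bounds for kernel classifiers.

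This paper supplies such bounds, in two steps. (i) We show that any function in the feature space of a normalized nonnegative product kernel has an unbiased estimate, with second moment at most its squared norm, for which only $O(1)$ devices speak on average. The devices contract the weight tensor one after another, and a device that has much to say necessarily removes much of the tensor's norm. (ii) We refine this scheme for the Gaussian kernel and prove that no protocol does better, even with unlimited interaction, coding across observations, and knowledge of the distribution.

Section 2 describes the model. Section 3 states the tradeoff and develops the protocols, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 SVM, Product Kernels and In-Network Data Reduction

### 2.1 SVM Background

Let $(X,Y)$ have distribution $P$, where $X=(X^1,\dots,X^d)$ and $Y\in\{\pm1\}$. We consider product kernels $K(x,x')=\prod_jK_j(x^j,x'^j)$ under two assumptions:

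**A1.** Each $K_j$ is positive semidefinite, $K_j(u,u)=1$, and $K_j\ge0$.

**A2.** Each $K_j$ is continuous on a compact metric space, or is a Gaussian (possibly constant) kernel on a Euclidean space.

Assumption A2 serves only to make feature spaces separable and certain maxima attained. Our main example is the Gaussian kernel $\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$. Other widths follow by rescaling.

Let $\Phi_j(u)\in\mathcal H_j$ be the unit feature vector of $K_j$. A discriminant function has the form
$$f(x)=\langle w,\Phi_1(x^1)\otimes\cdots\otimes\Phi_d(x^d)\rangle,\qquad \|f\|=\|w\|.$$
Our benchmark is a population version of the coefficient of [1]:
$$C_R(P)=\tfrac12\inf_{\|f\|\le R}\mathrm E\,(1-Yf(X))_+ .\tag{1}$$
For a universal kernel, $C_R(P)$ decreases to the Bayes error as $R\to\infty$ (cf. [1]).

We write $\operatorname{clip}(t)$ for the point of $[-1,1]$ nearest to $t$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, and $\log$ is the natural logarithm.

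### 2.2 In-Network Protocols and Their Rate

**Protocols.** A protocol handles a block of $T$ independent observations, with $T$ of its choosing. Monitor $j$ sees the $j$-th coordinate of each. The monitors write on a channel that everyone hears, and may use private and shared randomness. The transcript and the shared randomness determine the next speaker and a prefix-free code for its message. At the end, the coordinator outputs $T$ labels. The *rate* is the expected number of bits written by all monitors together, divided by $T$. The *error* is the expected fraction of wrong labels.

**Passes and silence.** Our protocols are built from *passes*. A pass concerns one observation. Monitors $1,\dots,d$ act in turn, and each either stays silent or sends a prefix-free *report*.

Silence carries information, and we pay for it as follows. Fix $\theta\in(0,1/2]$. Charge $\log_2\frac1{1-\theta}$ for a silence, and charge a report its length plus $\log_2\frac1\theta$. These charges satisfy Kraft's inequality. When $T$ passes run side by side, a monitor can therefore encode its $T$ actions with at most one bit more than their total charge. As $T\to\infty$, the rate is bounded by the expected charge, which we call the *cost*. With $\theta=\min(1/2,k/d)$, a pass with $O(k)$ expected reports has cost at most
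$$\text{(expected total length of the reports)}+O\big(k\log(1+d/k)\big).\tag{2}$$

## 3 Optimal Tradeoff Between Data Reduction and Classification Error

### 3.1 The Optimal Rate

**Definition 1.** *The **optimal rate** for norm $R$ and loss $\delta$ is*
$$B^*(d,R,\delta)=\sup_P\ \inf\{\text{rate of a protocol with error at most }C_R(P)+\delta\}.$$

No assumption is made on $P$. In particular, the readings may be arbitrarily dependent.

**Theorem 1.** *There are universal constants $R_0,\delta_0>0$ such that the following holds for the Gaussian kernel on $\mathbb R^d$, all $R\ge R_0$ and all $0<\delta\le\delta_0$.*

*(a) If $d\ge R^2/\delta^2$, then*
$$B^*\asymp\frac{R^2+\log^2R\,\cdot\,\log(d\delta^2)}{\delta}.$$

*(b) If $R^2\log(1/\delta)\le d\le R^2/\delta^2$, then*
$$B^*\asymp R\sqrt{d\,\log\frac{eR^2}{d\delta^2}}.$$

*(c) If $d\le R^2\log(1/\delta)$, then*
$$d\ \lesssim\ B^*\ \lesssim\ d\log\frac{eR^2\log(1/\delta)}{d}.$$

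Thus the number of bits per monitor tends to zero exactly when $d/(R^2\log(1/\delta))\to\infty$. The upper bounds for large networks extend well beyond the Gaussian kernel.

**Theorem 2.** *Let $R\ge3$, $0<\delta\le1/2$ and $d\ge1$.*

*(a) Under* A1 *and* A2*, $B^*\lesssim\big(R^2+\log^2R\cdot\log(2+d\delta^2)\big)/\delta$.*

*(b) If $K$ is a mixture of kernels satisfying* A1 *and* A2*, error $C_R(P)+\delta$ is attained with $O(R^2/\delta)$ expected reports per observation, each of constant length. Moreover, $B^*\lesssim(R^2/\delta)\log(1+d)$.*

By Schoenberg's theorem [10], a continuous normalized radial kernel that is positive semidefinite in every dimension is a mixture of Gaussians. Part (b) therefore covers the Laplace, Matérn and Cauchy kernels.

### 3.2 Evaluating an SVM with Few Reports

Suppose that $w$ is known to everyone. To compute $f(x)$ exactly, monitor 1 would contract $w$ with $\Phi_1(x^1)$, monitor 2 would contract the result with $\Phi_2(x^2)$, and so on. Site-by-site contraction is familiar from the sampling of tensor networks [11]. We replace each contraction by a random one that requires no report when it removes little norm.

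Consider monitor $j$, facing a public tensor $w_{j-1}\in\mathcal H_j\otimes\cdots\otimes\mathcal H_d$ of norm $N>0$. View it as an operator $A$ from $\mathcal H_j$ to the product of the remaining spaces, which is $\mathbb R$ when $j=d$. Its Hilbert–Schmidt norm is $\|A\|_{\rm HS}=N$. The *default reading* $u_0$ is a maximizer of $\|A\Phi_j(u)\|$. Put
$$a=\Phi_j(u_0),\quad Q=I-aa^T,\quad \varphi=\Phi_j(x^j),\quad\gamma=\langle a,\varphi\rangle,\quad\eta=1-\|A\varphi\|^2/N^2.$$
Here $a$ and $Q$ are public, while $\varphi,\gamma,\eta$ are known only to the monitor. The number $\eta$ is the fraction of squared norm that its reading removes.

**Lemma 1.** *Under* A1 *and* A2*, $1-\gamma\le2\eta$ and $\|AQ\|_{\rm HS}^2\le\eta N^2$.*

Define a public operator $G$ on $\mathbb R\oplus\mathcal H_j$ and a map $v$ by
$$G(t,z)=\frac1{\sqrt2}\Big(\frac{tAa}{N}+\frac{AQz}{\|AQ\|_{\rm HS}}\Big),\qquad v(z)=\sqrt2\Big(N(\langle a,z\rangle-1),\ \|AQ\|_{\rm HS}\,Qz\Big),$$
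with $0/0=0$. Then
$$\|G\|_{\rm HS}\le1,\qquad Az=Aa+Gv(z)\quad\text{for all }z\in\mathcal H_j.\tag{3}$$
Lemma 1 gives $\|Q\varphi\|\le2\sqrt\eta$, and hence $\|v(\varphi)\|\le4\eta N$. The correction to the default is therefore of order $\eta$, although the reading may differ from the default by order $\sqrt\eta$. This is the key point.

To transmit a correction we use a random sign, as in the inner product protocol of [12]. Let $\|G\|_{\rm HS}\le1$ and $\|v\|\le1$, and let $g$ be a fresh shared vector of independent standard normal coordinates. In a *sign report for $v$*, the monitor sends $\operatorname{sign}\langle g,v\rangle$ with probability $\|v\|$, and nothing otherwise. Everyone forms $\xi=\sqrt{\pi/2}\,\operatorname{sign}\langle g,v\rangle\,Gg$, or $\xi=0$ if nothing is sent. Then
$$\mathrm E\xi=Gv,\qquad \mathrm E\|\xi\|^2\le2\|v\|.\tag{4}$$

**Proposition 1.** *Under* A1 *and* A2*, for every $f$ there is a pass whose output $Z$ satisfies, for every $x$,*
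$$\mathrm EZ=f(x),\qquad \mathrm EZ^2\le\|f\|^2.$$
*It uses $O(1)$ expected reports, each of constant length.*

### 3.3 Technical Issues

**Removing logarithms.** Averaging copies of Proposition 1 is enough for Theorem 2(b), but it loses logarithmic factors in Theorem 1. We need two refinements. The first obtains high confidence in a single pass. The second identifies speaking monitors only for the purpose of fixing a scalar factor, which needs much less precision. All bounds below hold for every $x$.

**Proposition 2.** *For the Gaussian kernel on $\mathbb R^d$, $R\ge1$, $\|f\|\le R$ and $k\ge1$, there is a pass of cost $O\big(k\log(1+d/k)+d\log(1+k/d)\big)$ such that*
$$\Pr(|Z-f(x)|>s)\le3e^{-cks^2/R^2}\qquad(0<s\le1),$$
*where $c>0$ is universal.*

**Proposition 3.** *Assume* A1 *and* A2*, $R\ge3$, $\|f\|\le R$ and $0<s\le1$. There is a scheme whose rate, as $T\to\infty$, is*
$$O\Big(\frac{R^2+\log^2R\cdot\log(2+ds^2)}{s^2}\Big),$$
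*and whose output satisfies $|\operatorname{clip}Z-\operatorname{clip}f(x)|\le s$ with probability at least $7/8$.*

**From estimates to labels.** Estimating $f(x)$ to accuracy $\delta$ on every observation would cost a further factor of $1/\delta$. Instead we compare $f(x)$ with a random threshold, and refine the estimate only while the comparison is in doubt. Choose $I$ with $\delta/12<2^{-I}\le\delta/6$, and put $s_i=2^{-i}$.

**Proposition 4.** *Suppose that, at cost $b(s,\epsilon)$, one can obtain $Z$ with $\Pr(|\operatorname{clip}Z-\operatorname{clip}f(x)|>s)\le\epsilon$. Then one can classify with error at most $\frac12\mathrm E(1-Yf(X))_++5\delta/6$, at cost at most*
$$8\sum_{i=0}^Is_i\,b\big(s_i,4^{-(I-i+1)}\big).\tag{5}$$

### 3.4 Practical Issues

The protocols depend on $P$ only through $f$, which can be learned. Take the Gaussian kernel and $X\in[-D,D]^d$. Bin $m=\lceil R^2/\delta^2\rceil$ training points at width $\delta/(R\sqrt d)$ and publish them with their labels. Binning changes every function of norm at most $R$ by at most $\delta$. By the Rademacher bound for kernel classes [13], the norm-constrained SVM on these points has expected hinge risk within $O(R/\sqrt m+\delta)=O(\delta)$ of the optimum. Training is paid for once, so it does not affect the long-run rate. Its cost is nearly linear in $d$, and we do not claim that this is optimal.

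**Remark.** (i) On a slotted channel, the passes of Propositions 1 and 2 run one observation at a time. Blocks enter only in accounting for silence. Proposition 3 does use coding across observations, and we make no claim about its running time. (ii) A practitioner may want $\operatorname{sign}f(x)$ itself. Proposition 2 with $k\asymp R^2\log(1/\delta)$ reproduces it with probability $1-\delta$ at every point with $|f(x)|\ge1$.

## 4 Evaluation Against Arbitrary Protocols

We evaluate the protocols by proving lower bounds. In the hard distributions, each reading encodes one bit, and a hidden state changes the bias of all the bits slightly. The argument is a relative-entropy form of the distributed data processing method of Braverman et al. [14]. Put $c_0=(28e)^2$.

**Lemma 2.** *Let $p_0\le1/2$ and $|p_1/p_0-1|=\epsilon\le1/4$. Under $P_i$, $i=0,1$, let each $X^j$ be a fixed one-to-one function of a bit $\zeta_j$, the bits being independent* Bernoulli$(p_i)$. *Let $c_0\delta\le s\le1$, and suppose that some $f$ with $\|f\|\le R$ satisfies*
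$$\mathrm E_0\operatorname{clip}f\le1-s/2,\qquad \mathrm E_0|f-\operatorname{clip}f|\le2\delta,\qquad \mathrm E_1(1-f)_+\le\delta.\tag{6}$$
*Then $B^*\gtrsim s\log(s/\delta)\log(1/p_0)/\epsilon^2$.*

Nearly fair bits give the terms of Theorem 1 that are polynomial in $R$. Rare bits give the term in $\log(d\delta^2)$.

**The need to overhear.** Call a protocol *simultaneous* if each monitor sends one message per block, depending only on its own readings and on the randomness. The binning and suppression schemes of [1] are of this kind.

**Theorem 3.** *For the Gaussian kernel, $R\ge1$ and $\delta\le1/32$, there is a distribution $P$ on which every simultaneous protocol with error at most $C_R(P)+\delta$ has rate at least $d/64$.*

For fixed $R$ and $\delta$, overhearing thus lowers the rate from $\Omega(d)$ to $O(\log d)$. Braverman and Oshman found this phenomenon for the AND of $d$ bits, in their work on set disjointness [15,16]. Our hard distribution embeds that function.

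## 5 Conclusion

We have determined the communication that a Gaussian-kernel SVM needs when its features are held by different devices. The answer is sharp up to constants throughout the range in which the rate per device can tend to zero. It rests on a geometric property of product kernels: the correction that a device must transmit is bounded by the norm that its reading removes from the classifier. Two questions remain open. One is the logarithmic gap in Theorem 1(c). The other is the least total communication needed for training.

## References

1. Nguyen, X., Huang, L., Joseph, A.D.: Support vector machines, data reduction, and approximate kernel matrices. In: ECML PKDD, LNAI 5212, pp. 137–153 (2008)
2. Tsitsiklis, J.N.: Decentralized detection. In: Advances in Statistical Signal Processing, vol. 2, pp. 297–344 (1993)
3. Nguyen, X., Wainwright, M.J., Jordan, M.I.: Nonparametric decentralized detection using kernel methods. IEEE Trans. Signal Processing 53(11), 4053–4066 (2005)
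4. Hanna, O.A., Ezzeldin, Y.H., Sadjadpour, T., Fragouli, C., Diggavi, S.: On distributed quantization for classification. arXiv:1911.00216 (2019)
5. Rago, C., Willett, P., Bar-Shalom, Y.: Censoring sensors: A low-communication-rate scheme for distributed detection. IEEE Trans. Aerospace and Electronic Systems 32(2), 554–568 (1996)
6. Vaishampayan, V.A.: Classification in a large network. arXiv:1902.05531 (2019)
7. Rahimi, A., Recht, B.: Random features for large-scale kernel machines. In: NIPS (2007)
8. Ahle, T.D., et al.: Oblivious sketching of high-degree polynomial kernels. In: SODA (2020)
9. Clarkson, K.L., Hazan, E., Woodruff, D.P.: Sublinear optimization for machine learning. Journal of the ACM 59(5) (2012)
10. Schoenberg, I.J.: Metric spaces and completely monotone functions. Annals of Mathematics 39, 811–841 (1938)
11. Ferris, A.J., Vidal, G.: Perfect sampling with unitary tensor networks. Physical Review B 85, 165146 (2012)
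12. Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Computational Complexity 8, 21–49 (1999)
13. Bartlett, P., Mendelson, S.: Rademacher and Gaussian complexities: Risk bounds and structural results. Journal of Machine Learning Research 3, 463–482 (2002)
14. Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P.: Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In: STOC (2016)
15. Braverman, M., Oshman, R.: On information complexity in the broadcast model. In: PODC (2015)
16. Braverman, M., Oshman, R.: A rounds vs. communication tradeoff for multi-party set disjointness. In: FOCS (2017)
17. Li, C.T., El Gamal, A.: Strong functional representation lemma and applications to coding theorems. IEEE Trans. Information Theory 64(11), 6967–6978 (2018)
18. Ordentlich, E., Weinberger, M.J.: A distribution dependent refinement of Pinsker's inequality. IEEE Trans. Information Theory 51(5), 1836–1840 (2005)

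## Appendix

In the analysis of a pass, $x$ is fixed, and expectations for a single step are conditional on the past. A pass ends with output $0$ if the public tensor vanishes. All processes are frozen when the pass ends. We put
$$M_j=\Big\langle w_j,\bigotimes_{l>j}\Phi_l(x^l)\Big\rangle .$$
This is a martingale whenever $\mathrm Ew_j=A\varphi$ at each step, and $|M_j|\le\|w_j\|$.

**Proof of Lemma 1:** By the choice of $a$, $\|Aa\|^2\ge(1-\eta)N^2$. Hence $\|AQ\|_{\rm HS}^2=N^2-\|Aa\|^2\le\eta N^2$. Since $\gamma\ge0$, the operator $aa^T+\varphi\varphi^T$ has norm $1+\gamma$. Therefore
$$2(1-\eta)N^2\le\operatorname{tr}\big(A^TA(aa^T+\varphi\varphi^T)\big)\le(1+\gamma)N^2.\qquad\square$$

**Proof of Proposition 1:** Start from $w_0=w$. With probability $p=\eta/2$, monitor $j$ reports "stop", and $w_j=0$. Otherwise let $z=\varphi/(1-p)$. Lemma 1 gives
$$N|\langle a,z\rangle-1|\le4\eta N,\qquad \|AQ\|_{\rm HS}\|Qz\|\le4\eta N,$$
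so $\|v(z)\|\le8\eta N$. The monitor makes $256$ independent sign reports for $v(z)/(8N)$, combined into one report, and is silent if all are empty. Everyone sets
$$w_j=Aa+\frac{8N}{256}\sum_{i=1}^{256}\xi_i.$$
By (3) and (4), $\mathrm Ew_j=(1-p)Az=A\varphi$, and
$$\mathrm E\|w_j\|^2\le\frac{(1-\eta)N^2}{1-\eta/2}+\frac{64N^2\cdot2\eta}{256}\le N^2.$$
Thus $Z=w_d$ has the stated moments.

A monitor reports with probability at most $p+256\eta=513p$. The expected sum of the $p$'s is the expected number of stops, which is at most one. $\square$

**Proof of Proposition 2:** Start from $w_0=(k/R)w$, so that $\|w_0\|\le k$. At step $j$ put $N'=\|A\varphi\|$ and $\lambda=N-N'\ge\eta N/2$. If $N'\le52$, the monitor reports "stop" and $Z=0$.

Otherwise the monitor names a point $\bar u$ such that
$$A\varphi=A\Phi_j(\bar u)+G'v',\qquad \|G'\|_{\rm HS}\le1,\qquad\|v'\|\le\min(1,13\lambda),\tag{7}$$
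with $G'$ public. There are two cases. In both we use that the curve $\Phi_j$ has unit speed.

*Case $|x^j-u_0|\le1$.* Here $|x^j-u_0|^2\le3(1-\gamma)\le6\eta$. The first coordinate of the curve $u\mapsto v(\Phi_j(u))$ is monotone on each side of $u_0$. The length of this curve from $u_0$ to $x^j$ is therefore at most
$$\sqrt2\big(N(1-\gamma)+\|AQ\|_{\rm HS}|x^j-u_0|\big)\le\sqrt2(2+\sqrt6)\eta N\le13\lambda.$$
The monitor names the signed length, rounded toward zero to an integer. This identifies $\bar u$, and (7) holds with $G'=G$ and $v'=v(\varphi)-v(\Phi_j(\bar u))$.

*Case $|x^j-u_0|>1$.* Here $\eta>1/6$, so $\lambda>N/12$. Fix a public maximal $1/N$-separated subset of $\{u:\|A\Phi_j(u)\|\ge1\}$. The Fourier transform of the kernel is at most $\sqrt{2\pi}$, so $\int\|A\Phi_j(u)\|^2du\le\sqrt{2\pi}N^2$. Around the points of the subset there are disjoint intervals of length $1/N$ on which $\|A\Phi_j\|\ge1/2$. The subset thus has $O(N^3)$ points. The monitor names one within $1/N$ of $x^j$, and (7) holds with $G'=A/N$ and $v'=N(\varphi-\Phi_j(\bar u))$.

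The monitor adds a sign report for $v'$, and everyone sets $w_j=A\Phi_j(\bar u)+\xi$, with $\xi$ formed from $G'$. Silence means the first case, the integer $0$, and no sign. So a report has probability at most $13\lambda$ and length $O(\log(2+\lambda))$. If nobody stops, $Z=(R/k)w_d$.

*Total loss of norm.* By (4) and (7), $\mathrm Ew_j=A\varphi$ and
$$\mathrm E\|w_j\|\le\sqrt{N'^2+26\lambda}\le N'+\lambda/4.$$
Let $\xi'$ be an independent copy of $\xi$. The pair is nonzero with probability at most $26\lambda$, and $\|G'g\|$ has uniformly sub-Gaussian tails. By symmetrization, for any 1-Lipschitz function $F$ and $|t|\le1$,
$$\mathrm Ee^{t(F(w_j)-\mathrm EF(w_j))}\le \mathrm E\cosh(t\|\xi-\xi'\|)\le e^{c_1t^2\lambda},\tag{8}$$
where $c_1\ge1$ is universal.

Let $\Lambda_j$ be the sum of the $\lambda$'s over the non-stopping steps up to $j$, and let $\Lambda$ be its final value. Put $t_0=1/(4c_1)$. By (8) applied to the norm, $\exp\big(t_0(\|w_j\|+\Lambda_j/2)\big)$ is a supermartingale. Hence $\mathrm Ee^{t_0\Lambda/2}\le e^{t_0k}$, and so
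$$\mathrm E\Lambda\le2k,\qquad\Pr(\Lambda>4k)\le e^{-t_0k}.$$

*Cost.* There are $O(k)$ expected reports. By concavity, their expected total length is
$$O\Big(1+\mathrm E\sum_j\log(1+\lambda_j)\Big)=O\big(d\log(1+k/d)\big).$$
Now apply (2).

*Accuracy.* By (8), $\exp\big(t(M_j-M_0)-c_1t^2\Lambda_j\big)$ is a supermartingale for $|t|\le1$. Let $M$ be the final value of $M_j$, and take $t=\pm y/(8c_1k)$. For $0<y\le k$ this gives
$$\Pr(|M-M_0|>y)\le e^{-t_0k}+2e^{-y^2/(16c_1k)}\le3e^{-y^2/(16c_1k)}.$$
We have $M_0=kf(x)/R$. At a stop, $|M|\le N'\le52$, and otherwise $M=kZ/R$. If $ks/R\ge104$, the claim follows with $y=ks/(2R)$. If not, then $ks^2/R^2<104$, and the claim is trivial for $c\le1/104$. $\square$

**Proof of Proposition 3:** We use the following sampling result [17, proof of Theorem 1]. Let $\nu$ be a public distribution on a Polish space, and let $\mu\ll\nu$ be known to a sender. In a shared sequence of samples from $\nu$, the sender can select an index $J$ such that the selected sample has law $\mu$ and $\mathrm E\log J\le D(\mu\|\nu)+O(1)$, where $D$ is relative entropy.

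Apply this to $T$ observations at once. As $T\to\infty$, a monitor can *publish* $z+\sqrt\tau g$, for a private $z\in\mathcal H_j$ and a public $\tau$, at rate $O(\|z\|^2/\tau)$.

*The scheme.* With a large constant $c_2$, define
$$\tau_\ell=10^{-4}\,2^\ell s^2/R^2,\qquad\kappa_\ell=c_2\,s^{-2}\log R\cdot\min(1,R2^{-\ell/2}).$$
The public state consists of a tensor $\tilde w_0=w$, a level $\ell=0$ and a sum $\hat S=0$. Monitor $j$ computes $A,a,Q,\gamma,\eta$ from $\tilde w_{j-1}$ and acts as follows, with independent randomness in the three steps.

1. If $\gamma\ge1/2$, it publishes $y=Q\varphi/\gamma+\sqrt{\tau_\ell}\,g$ and privately sets $\sigma_j=-\log\gamma$. Everyone sets $\tilde w_j=A(a+Qy)$. If $\gamma<1/2$, it reports a flag, publishes $y=\varphi+\sqrt{\tau_\ell}\,g$ and sets $\sigma_j=0$. Everyone sets $\tilde w_j=Ay$.
2. It draws $n\sim\text{Poisson}(\kappa_\ell\sigma_j)$ and reports $n$ if it is nonzero. Everyone adds $n/\kappa_\ell$ to $\hat S$.
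3. With probability $p_j=(1-\gamma)/8$ it reports a tick, which increases $\ell$ by one. If now $\tau_\ell>1/8$, the pass aborts with $Z=0$.

If there is no abort, $Z=e^{-\hat S}\tilde w_d$.

*A potential.* Let $S_j=\sum_{l\le j}\sigma_l$ and $w_j=e^{-S_j}\tilde w_j$. Rescaling does not change $a$, $\gamma$ or $\eta$, so we now let $A$ and $N$ refer to $w_{j-1}$. Then $w_j$ equals $A\varphi$ plus centered noise. By Lemma 1, the noise has second moment at most $4\tau_\ell\eta N^2$; in the flagged case this uses $\eta>1/4$. As $\tau_\ell\le1/8$, we get $\mathrm E\|w_j\|^2\le(1-\eta/2)N^2$.

Let $V_j$ be $\|w_j\|^2$ times the value of $\tau_\ell$ after step $j$. Since $p_j\le\eta/4$,
$$\mathrm EV_j\le(1+\eta/4)(1-\eta/2)V_{j-1}\le(1-\eta/4)V_{j-1}.$$
So $V_j$ is a supermartingale and $\mathrm E\sum_j\eta_jV_{j-1}\le4\tau_0R^2$. At every stopping time, therefore,
$$\mathrm EV\le\tau_0R^2,\qquad \mathrm E(M-f(x))^2\le16\tau_0R^2.\tag{9}$$

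Let $q_\ell$ be the probability of reaching level $\ell$. All reachable levels have $\tau_\ell\le1/4$. When level $\ell$ is first reached, $f(x)^2\le2\|w_j\|^2+2(M_j-f(x))^2$. By (9),
$$f(x)^2q_\ell\le10R^22^{-\ell}.\tag{10}$$

*Rate.* The expected sum of the $p_j$ over the steps at level $\ell$ is the expected number of ticks there, which is at most $q_\ell$. The number $\sigma_j$, the flag indicator and the squared norm of the published mean are each at most $64p_j$.

Publishing thus costs $O(\sum_\ell1/\tau_\ell)=O(R^2/s^2)$. The expected number and total length of the reports are $O(\sum_\ell(1+\kappa_\ell))=O(s^{-2}\log^2R)$, the sum running over reachable levels. The stated rate follows from (2).

*Accuracy.* Put $F=\min(1,\max(|f(x)|,s))$. At reachable levels $s^2\lesssim R^22^{-\ell}$, so (10) gives $F^2q_\ell\lesssim\min(1,R^22^{-\ell})$. The process $\hat S-S_j$ is a martingale. Its final value satisfies
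$$F^2\,\mathrm E(\hat S-S)^2\lesssim\sum_\ell\frac{F^2q_\ell}{\kappa_\ell}\lesssim\frac{s^2}{c_2\log R}\sum_\ell\min(1,R2^{-\ell/2})\lesssim\frac{s^2}{c_2}.$$
For large $c_2$, we have $|\hat S-S|\le s/(8F)\le1/8$ except with probability $1/16$. By (9), $|M-f(x)|\le s/4$ except with probability $0.03$. An abort is harmless if $|f(x)|\le s$. Otherwise it has probability at most $0.01$, by (10).

Outside these events, and without an abort, $Z=e^{S-\hat S}M$ and $|\operatorname{clip}M|\le2F$. Hence
$$|\operatorname{clip}Z-\operatorname{clip}M|\le(e^{|S-\hat S|}-1)\,|\operatorname{clip}M|\le s/2,$$
and the claim follows. $\square$

**Proof of Proposition 4:** Draw a shared $U$ uniformly from $[-1,1]$. Given $(x,y)$, the ideal label $\operatorname{sign}(\operatorname{clip}f(x)-U)$ is wrong with probability
$$\tfrac12(1-y\operatorname{clip}f(x))\le\tfrac12(1-yf(x))_+.$$
For $i=0,1,\dots$, obtain an independent estimate $Z_i$ with accuracy $s_i$ and failure probability $\epsilon_i=4^{-(I-i+1)}$. Stop when $|\operatorname{clip}Z_i-U|>s_i$ or $i=I$, and output $\operatorname{sign}(\operatorname{clip}Z_i-U)$.

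Let $r_i$ be the probability of reaching stage $i$. Continuing after a successful estimate forces $|\operatorname{clip}f(x)-U|\le2s_i$. Hence $r_{i+1}\le2s_i+r_i/4$, and $r_i\le8s_i$ by induction. This gives (5).

The output is the ideal label unless the last estimate fails or $|\operatorname{clip}f(x)-U|\le s_I$. These events have total probability at most $\sum_i8s_i\epsilon_i+s_I\le5s_I\le5\delta/6$. $\square$

**Proof of Theorem 2:** Choose a finite expansion $f=\sum_i\alpha_iK(x_i,\cdot)$ of norm at most $R$ whose half hinge risk is at most $C_R(P)+\delta/6$. In (5), write $t=2^{I-i}$, so that $s_i\asymp\delta t$ and $\log(1/\epsilon_i)\asymp\log(et)$. All sums over $t$ run over powers of two. The median of $O(\log(et))$ independent estimates reduces failure probability $1/8$ to $\epsilon_i$.

(a) By Propositions 3 and 4,
$$B^*\lesssim\frac1\delta\sum_t\frac{\log(et)}{t}\big(R^2+\log^2R\cdot\log(2+d\delta^2t^2)\big),$$
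which has the claimed order.

(b) Write $K=\mathrm E_\omega K^\omega$ and $f_\omega=\sum_i\alpha_iK^\omega(x_i,\cdot)$. Then $\mathrm E f_\omega(x)=f(x)$ and $\mathrm E\|f_\omega\|^2=\|f\|^2$, each norm being taken in its own space. Draw a shared $\omega$ and apply Proposition 1 to $f_\omega$. The mean of $\lceil8R^2/s^2\rceil$ independent copies is within $s$ of $f(x)$ with probability at least $7/8$. By (5), the expected number of passes is
$$O\Big(\frac{R^2}{\delta}\sum_t\frac{\log(et)}t\Big)=O(R^2/\delta).$$
Each pass has $O(1)$ expected reports and, by (2), cost $O(\log(1+d))$. $\square$

**Proof of Lemma 2:** Put $\beta=28\delta/s$. Define $P$ by drawing a fair hidden state $H\in\{0,1\}$ and then $X\sim P_H$. If $H=1$, set $Y=1$. If $H=0$, set $Y=-1$ with probability $(1+\beta)/2$, independently of $X$. Since $(1-yf)_+\le1-y\operatorname{clip}f+|f-\operatorname{clip}f|$, conditions (6) give
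$$C_R(P)\le\frac{1+\beta}4-\frac{\beta s}8+\frac{3\delta}4.$$

*An accurate protocol distinguishes the states.* Consider a protocol of rate $B$. Let $r_i$ be its probability of answering $-1$ in state $i$, averaged over the block. Its error is $(1+\beta)/4-(\beta r_0-r_1)/2$. If this is at most $C_R(P)+\delta$, then $\beta r_0-r_1\ge\beta s/8$. Hence $r_0\ge s/8$ and $r_1\le\beta r_0$. Writing $\mathrm{kl}$ for binary relative entropy, and using $s\ge c_0\delta$, we get
$$\mathrm{kl}(r_0\|r_1)\ge r_0\big(\log(1/\beta)-1\big)\ge\frac s{16}\log\frac s\delta.\tag{11}$$

*Distinguishing the states costs information.* Let $\Pi$ be the transcript together with the shared randomness. Fix an observation $t$, condition on the states of the others, and suppose $H_t=0$. The probability of a transcript is a product of one factor per monitor. The bits $\zeta_{t1},\dots,\zeta_{td}$ are therefore still independent given $\Pi$. Let $q_j$ be their conditional means.

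The likelihood ratio of Bernoulli$(p_1)$ to Bernoulli$(p_0)$ is $1+\epsilon'(\zeta-p_0)$, where $|\epsilon'|=\epsilon/(1-p_0)\le2\epsilon$. The likelihood ratio of $\Pi$ under $H_t=1$ to $\Pi$ under $H_t=0$ is thus $\prod_j(1+\epsilon'(q_j-p_0))$. We have $\mathrm Eq_j=p_0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. So
$$D\big(\Pi\mid H_t=0\ \big\|\ \Pi\mid H_t=1\big)\le4\epsilon^2\sum_j\mathrm E(q_j-p_0)^2.$$

For $p\le1/2$, the refined Pinsker inequality [18] gives
$$\mathrm{kl}(q\|p)\ge\frac{\log((1-p)/p)}{1-2p}(q-p)^2\ge\log(1/p)\,(q-p)^2,$$
where the fraction is read as $2$ at $p=1/2$. Also, $\mathrm E\,\mathrm{kl}(q_j\|p_0)$ is the mutual information between $\zeta_{tj}$ and $\Pi$ under our conditioning. Given all the states, the bits are independent, so
$$\sum_{t,j}I(\zeta_{tj};\Pi\mid H_1,\dots,H_T)\le I(\zeta;\Pi\mid H_1,\dots,H_T)\le TB.\tag{12}$$
Average over $t$ and the other states, recalling that $\Pr(H_t=0)=1/2$. Data processing and convexity give $\mathrm{kl}(r_0\|r_1)\le8\epsilon^2B/\log(1/p_0)$. Comparison with (11) proves the lemma. $\square$

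**Proof of Theorem 1:** In case (b), put $\rho=R^2/(d\delta^2)\ge1$ and $t_*=\sqrt{\rho\log(e\rho)}$. The claimed order is then
$$\delta d\,t_*=\frac{R^2\log(e\rho)}{\delta t_*}.$$

*Upper bounds.* Case (a) follows from Theorem 2(a). For the other cases, choose $f$ and write $t=2^{I-i}$ as in that proof. Use Proposition 2 in (5), with $k_i\asymp R^2\log(et)/s_i^2$. This gives
$$B^*\lesssim d\sum_is_i\,\psi(k_i/d),\qquad\psi(z)=z\log(1+1/z)+\log(1+z).$$

In case (b), $k_i/d\lesssim(t_*/t)^2(1+\log_+(t/t_*))$ and $\psi(z)\lesssim\min(z^{1/4},z^{3/4})$. The resulting bounds on the terms decay geometrically on both sides of $t=t_*$. Hence $B^*\lesssim\delta d\,t_*$.

In case (c), put $z_0=R^2\log(1/\delta)/d\ge1$. Then $\psi(k_i/d)\lesssim\log(ez_0/s_i^2)$, and so $B^*\lesssim d\log(ez_0)$.

*Nearly fair bits.* Let $c_0\delta\le s\le1$ satisfy
$$ds^2\ge R^2\log(s/\delta).\tag{13}$$
Take $X^j=(2\zeta_j-1)/\sqrt d$, $p_0=1/2$, $p_1=(1+4s/R)/2$, and
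$$f(x)=e^{(1-\|x\|^2)/2}\Big(1-s+\frac R{2\sqrt d}\sum_jx^j\Big).$$
The functions $e^{-\|x\|^2/2}$ and $x^je^{-\|x\|^2/2}$ are orthonormal in the feature space. Hence $\|f\|^2\le e(1+R^2/4)\le R^2$.

Since $\|X\|=1$, the mean of $f$ is $1-s$ under $P_0$ and $1+s$ under $P_1$. By Hoeffding's inequality and (13), under either law,
$$\mathrm E\big(\pm(f-\mathrm Ef)-s\big)_+\le\int_s^\infty e^{-2dy^2/R^2}dy\le\delta.$$
So (6) holds, and Lemma 2 with $\epsilon=4s/R$ gives
$$B^*\gtrsim R^2\log(s/\delta)/s.\tag{14}$$

In case (a), $s=c_0\delta$ satisfies (13). Thus $B^*\gtrsim R^2/\delta$.

In case (b), take $s=\min(1,c_0\delta t_*)$. If $s=1$, then (13) is the hypothesis of the case. Otherwise $ds^2/R^2=c_0^2\log(e\rho)\ge\log(c_0t_*)$, which is (13). In both situations $\log(s/\delta)\gtrsim\log(e\rho)$, because $\rho\le\delta^{-2}$. Now (14) gives the claim.

In case (c), note that $B^*$ cannot increase when $R$ decreases or $\delta$ increases. If $d\ge R_0^2\log(1/\delta_0)$, move these parameters until $d=R^2\log(1/\delta)$. Then (14) with $s=1$ gives $B^*\gtrsim d$. For smaller $d$, a constant lower bound suffices. Let $Y$ be a fair sign and $X=(Y,0,\dots,0)$. The function $x^1e^{(1-\|x\|^2)/2}$ shows that $C_R(P)=0$, and Fano's inequality gives $B^*\gtrsim1$.

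*Rare bits.* It remains to obtain the second term in case (a). Put
$$s=c_0\delta\le\tfrac14,\qquad L=\log R+2s,\qquad\kappa=100L^2/\delta^2,\qquad\epsilon=4s/L.$$
Take $p_0=\kappa/d$, $p_1=(1-\epsilon)p_0$, $X^j=\sqrt{2L/\kappa}\,\zeta_j$ and $f=R\,K(0,\cdot)$. For large $R_0$ we have $\epsilon\le1/4$ and $100L^2\le R\le\sqrt{d\delta^2}$. Hence $p_0\le(d\delta^2)^{-1/2}\le1/2$.

Let $S=\sum_j\zeta_j$ and $W=L(\mathrm ES-S)/\kappa$. Then $f=e^{-2s+W}$ under $P_0$ and $f=e^{2s+W}$ under $P_1$. Under either law, $\mathrm Ee^W\ge1$ and
$$\mathrm Ee^{2W}\le\exp\big(\kappa(e^{-2L/\kappa}-1+2L/\kappa)\big)\le e^{\delta^2/50}.$$
Therefore $\mathrm E|e^W-1|\le\delta/5$, which implies (6). Lemma 2 gives
$$B^*\gtrsim\frac{s\log(1/p_0)}{\epsilon^2}\gtrsim\frac{\log^2R\cdot\log(d\delta^2)}{\delta}.\qquad\square$$

**Proof of Theorem 3:** Let $X^j=2\zeta_j$, and draw a hidden state as follows.

- With probability $1/4$, all bits are zero and $Y=1$.
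- For each $j$, with probability $1/(4d)$, only $\zeta_j$ is one and $Y=-1$.
- With probability $1/2$, the bits and the label are independent and fair.

The function $K(0,\cdot)$ shows that $C_R(P)\le\frac14+\frac18(1+e^{-2})$.

Fix an observation $t$. Condition on the shared randomness and on the states of the other observations. Given the bits of observation $t$, the messages are independent, and the law of message $j$ depends only on $\zeta_{tj}$. Let $\Delta_{tj}$ be the total variation distance between its two possible laws. The error on observation $t$ is at least
$$\tfrac14+\tfrac14\Big(1-\frac1d\sum_j\Delta_{tj}\Big).$$
If the protocol has error at most $C_R(P)+1/32$, the mean of $\Delta_{tj}$ over $t$, $j$ and the conditioning is therefore at least $1/4$.

When observation $t$ is in the last state, Pinsker's inequality shows that message $j$ carries information at least $\Delta_{tj}^2/2$ about $\zeta_{tj}$. The bits are independent given the states, so (12) applies. By convexity, the rate is at least $d\cdot\frac12\cdot\frac12\cdot\frac1{16}=d/64$. $\square$
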